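# Certifying Source-guided Discrepancy for Polynomial Classifiers in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In *unsupervised domain adaptation*, a classifier trained on a labeled source domain is applied to a target domain of which only inputs are observed. Discrepancy measures bound its target error, but using such a bound requires an upper estimate of the discrepancy. For general nonlinear classifiers, the known ways to obtain one either assume a special source distribution or take exponential time. We avoid both for polynomial classifiers of every fixed degree with polynomially bounded weights. For every fixed accuracy $\varepsilon$ and arbitrary distributions in $d$ dimensions, we compute in time $\exp(O(d^{1-c}))$, with $c>0$, a number that lies, up to $O(\varepsilon)$, between the source-guided discrepancy and the total variation distance. We also learn these classifiers agnostically, under every distribution, in the same time. Both results follow from a structure theorem: on any sample, all of these classifiers lie close to a single computable linear space of subexponential dimension.

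## 1 Introduction

A classifier is often deployed on data that differ from its training data, and labels from the new domain are often unavailable. The theory of unsupervised domain adaptation handles this situation with a *discrepancy* between the two input distributions, measured through the hypothesis class (Ben-David et al. 2007; Mansour, Mohri, and Rostamizadeh 2009). If the discrepancy is small and some hypothesis fits both domains, then good source performance carries over to the target.

Kuroki et al. (2019) sought a discrepancy that has such a guarantee and can also be computed. Their *source-guided discrepancy* (S-disc) compares each hypothesis with one source classifier. Computing it amounts to minimizing a cost-sensitive 0-1 risk, which they replace by a convex surrogate. Any such heuristic evaluates a supremum at a single hypothesis, so it returns a *lower* bound on the empirical S-disc. The generalization bound needs an *upper* bound.

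Later work obtained upper bounds when the source is Gaussian or similarly structured (Chandrasekaran et al. 2024). For arbitrary sources, the problem is tied to distribution-free agnostic learning. Already for quadratic classifiers with small integer weights on $\{0,1\}^d$, we know of no earlier $2^{o(d)}$-time algorithm for either task. Linearization does not help: it produces about $d^2$ features, so even a linear learner running in time $2^{\sqrt m}$ in dimension $m$ would take time $2^{\Omega(d)}$.

This paper gives subexponential algorithms for every fixed degree. The contributions are the following.

- We define *certified S-disc* (C-disc), a convex relaxation of S-disc (Definition 1).
- We prove that, on any sample, all polynomial classifiers of fixed degree and polynomial weight are close to one linear space of dimension $\exp(O(d^{1-c}))$, and we construct this space (Theorem 2).
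- We show that C-disc lies between S-disc and the total variation distance, up to $O(\varepsilon)$, for all pairs of distributions (Theorem 3).
- We give a distribution-free agnostic learner for the same class (Theorem 4) and a target error bound whose discrepancy term is computed in subexponential time (Theorem 5).

## 2 Problem Setting and Notation

Let $\mathcal X\subseteq[-1,1]^d$. A domain $\mathrm D\in\{\mathrm S,\mathrm T\}$ has an input distribution $P_{\mathrm D}$ on $\mathcal X$ and a labeling rule $f_{\mathrm D}$ with values in $\{\pm1\}$. Labeling rules and classifiers may be randomized. We observe labeled source examples and unlabeled target examples. The 0-1 risk is $R_{\mathrm D}(h,h')=\Pr_{x\sim P_{\mathrm D}}[h(x)\ne h'(x)]$.

Fix $r\ge1$ and $a\ge 0$. Let $\mathcal P_{r,a}$ be the set of polynomials of degree at most $r$ whose coefficients have absolute value at most $d^a$. The hypothesis class is
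$$
\mathcal H=\{\operatorname{sign}p:\ p\in\mathcal P_{r,a},\ |p(x)|\ge1\text{ for all }x\in\mathcal X\}.
$$
These are the polynomial classifiers with inverse-polynomial margin. On $\{0,1\}^d$, for suitable $a$, they include all degree-$r$ threshold functions with polynomially bounded integer weights. Examples are majority votes of polynomially many decision trees of depth $r$.

For a reference classifier $g$, write
$$
\varsigma_g=\sup_{h\in\mathcal H}|R_{\mathrm T}(h,g)-R_{\mathrm S}(h,g)|.
$$
S-disc is the case where $g$ is the source risk minimizer $h^*_{\mathrm S}\in\mathcal H$. We write $\mathrm{TV}$ for the total variation distance between $P_{\mathrm S}$ and $P_{\mathrm T}$.

On $\mathbb R^N$ we use the inner product $\langle f,f'\rangle=\frac1N\sum_i f_if'_i$ and its norm. Running times count real arithmetic operations, with exponentials, Gaussian sampling and eigendecomposition available as polynomial-time primitives.

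## 3 Related Work

The quantity $\varsigma_g$ also appears as the disparity discrepancy of Zhang et al. (2019) and, in one-sided form, as a localized discrepancy in Chandrasekaran et al. (2024). The latter paper proves that discrepancy is hard to compute in general, and certifies it when the hypotheses have low-degree sandwiching polynomials under the source. This yields *testable learning with distribution shift* (TDS learning; Klivans, Stavropoulos, and Vasilyan 2024). Such polynomials exist for polynomial classifiers under the Gaussian (Kane 2011; Slot, Tiegel, and Wiedmer 2024). Without assumptions on the source, Klivans et al. (2026) show that TDS learning is equivalent to the PQ learning of Goldwasser et al. (2020). Even for halfspaces, it is then at least as hard as learning DNF formulas.

Distribution-free agnostic learners usually rely on uniform polynomial approximation (Kalai et al. 2008). This gives time $\exp(\tilde O(1/\gamma))$ at normalized margin $\gamma$ (Shalev-Shwartz, Shamir, and Sridharan 2011), and subexponential time for DNFs of constant width (Sherstov 2018).

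The closest works go beyond this method by adapting to the distribution. Diakonikolas, Kane, and Ren (2025) learn disjunctions agnostically in time $2^{\tilde O(d^{1/3})}$. Alman, Patel, and Servedio (2026) learn functions of $k$ halfspaces, without label noise, in time $2^{\sqrt d(\log d)^{O(k)}}$. Both combine restrictions of the domain with guesses about the unknown classifier, and we follow that general plan.

Our proof borrows several further ideas:

- decompositions of a measure controlled by mutual information (Eldan 2020; El Alaoui and Montanari 2022), and Poincaré inequalities from conservation of variance (Chen and Eldan 2022);
- Appell polynomials (Anshelevich 2004), whose relation to Poincaré constants is used by Balasubramanian and Kasiviswanathan (2026);
- the cluster expansion of statistical mechanics (Ruelle 1969);
- covering nets obtained by random sparsification (Brandão and Harrow 2015);
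- decompositions of Gaussian polynomials into nearly Gaussian pieces (Kane 2011; De and Servedio 2014).

## 4 Certified Source-guided Discrepancy (C-disc)

Draw independent uniform signs $s_1,\dots,s_N$. Draw $x_i$ from $P_{\mathrm T}$ if $s_i=1$ and from $P_{\mathrm S}$ otherwise, and put $g_i=g(x_i)$. For every $h$,
$$
\mathbb E[s_ig_ih(x_i)]=R_{\mathrm S}(h,g)-R_{\mathrm T}(h,g).\tag{1}
$$
Estimating $\varsigma_g$ therefore means maximizing a linear function over the sign patterns of $\mathcal H$. We replace these patterns by a convex set.

**Definition 1 (C-disc).** For a subspace $\mathcal V\subseteq\mathbb R^N$ and $\varepsilon>0$, let
$$
\mathcal F=\{f\in[-1,1]^N:\operatorname{dist}(f,\mathcal V)\le\varepsilon\},\qquad \bar\varsigma_g=\max_{f\in\mathcal F}\langle sg,f\rangle ,
$$
where $sg$ is the coordinatewise product.

This is a second-order cone program. It bounds the empirical discrepancy from above if $\mathcal F$ contains every pattern of $\mathcal H$. It cannot fit noise if $\mathcal V$ depends only on the pooled inputs and $\dim\mathcal V\ll N$. The difficulty is to meet both requirements with $N=2^{o(d)}$.

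## 5 C-disc Computation for the 0-1 Loss

The following is our main theorem.

**Theorem 2.** *For every $r\ge1$ and $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for every $a$, with a constant $C=C(r,\varepsilon,a)$. Given any points $x_1,\dots,x_N\in[-1,1]^d$ with $N\ge\exp(Cd^{1-c})$, a randomized algorithm computes, in time $\operatorname{poly}(N)$, a subspace $\mathcal V\subseteq\mathbb R^N$ with*
$$
\dim\mathcal V\le\exp(Cd^{1-c}/2)\le\sqrt N .
$$
*With probability at least $1-1/N$, every $p\in\mathcal P_{r,a}$ has an $f\in\mathcal V$ such that*
$$
\frac1N\sum_{i:\,|p(x_i)|\ge1}\bigl(f_i-\operatorname{sign}p(x_i)\bigr)^2\le\varepsilon^2 .
$$

The proof is in the Appendix. The space $\mathcal V$ is spanned by polynomials of constant degree restricted to subsets of the sample, which we call cells. There are three main steps.

1. Cutting the sample into cells, at entropy cost $d^{1-\Omega(1)}$, bounds the cumulants of any list of $d^{1+\beta}$ features, for small $\beta>0$.
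2. A polynomial may be far smaller on a cell than its coefficients suggest. We show that $d^{1+\beta}$ new features, rather than $d^r$, account for all such cancellation. This step makes degrees above one possible.
3. After a short guess about $p$ and further cuts, $p$ behaves on each cell like a polynomial in Gaussian variables. Either its variance drops, or its sign has a constant-degree approximation.

From now on, $N=\lceil\exp(Cd^{1-c})\rceil$ with $C$ sufficiently large.

**Algorithm 1 (C-disc for the 0-1 loss).**

*Input:* sample access to both domains and an accuracy $\varepsilon$.

1. **Source learning.** Learn $g$ by Theorem 4, or take any given classifier.
2. **Pooling.** Draw fresh triples $(s_i,x_i,g_i)$, $i\le N$, as in Section 4.
3. **Feature construction.** Compute $\mathcal V$ from $x_1,\dots,x_N$ by Theorem 2.
4. **Return** $g$ and $\bar\varsigma_g$.

The total running time is $\exp(O(d^{1-c}))$.

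## 6 Theoretical Analysis

We will use one estimate twice. Suppose that, given $\mathcal V$, the coordinates of $\xi\in\mathbb R^N$ are independent and centered, with variance at most one. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then
$$
\sup_{f\in\mathcal F}|\langle\xi,f\rangle|\le\|\Pi\xi\|+\varepsilon\|\xi\|,\qquad \mathbb E\|\Pi\xi\|^2\le N^{-1/2}.\tag{2}
$$
The first inequality follows from $f=\Pi f+(f-\Pi f)$. The second holds because the conditional expectation is at most $\dim\mathcal V/N$.

### 6.1 Accuracy of C-disc

**Theorem 3.** *For all $P_{\mathrm S}$, $P_{\mathrm T}$ and $g$, with probability at least $1-N^{-1/4}$,*
$$
\varsigma_g-\varepsilon\le\bar\varsigma_g\le\mathrm{TV}+3\varepsilon .
$$

*Proof.* The VC dimension of $\mathcal H$ is at most $(d+1)^r$. Hence, with probability at least $1-1/N$, the sample averages in (1) are within $\varepsilon$ of their means for all $h\in\mathcal H$. When Theorem 2 succeeds, the symmetric set $\mathcal F$ contains every pattern of $\mathcal H$. This proves the first inequality.

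Let $\rho(x)=\mathbb E[s_i\mid x_i=x]$, so that $\mathbb E|\rho(x_i)|=\mathrm{TV}$. Apply (2) to $\xi_i=(s_i-\rho(x_i))g_i$, conditionally on all $x_i$ and $g_i$. This gives
$$
\bar\varsigma_g\le\frac1N\sum_i|\rho(x_i)|+\|\Pi\xi\|+2\varepsilon .
$$
By Chebyshev's and Markov's inequalities, the first two terms sum to more than $\mathrm{TV}+\varepsilon$ with probability $O(\varepsilon^{-2}N^{-1/2})$. ∎

### 6.2 Generalization Error Bound

The source classifier can be found within the same time.

**Theorem 4.** *For every source domain, one can compute in time $\operatorname{poly}(N)$ a randomized classifier $g$, evaluable in time $\operatorname{poly}(N)$, such that with probability at least $1-1/N$,*
$$
R_{\mathrm S}(g,f_{\mathrm S})\le R_{\mathrm S}(h^*_{\mathrm S},f_{\mathrm S})+4\varepsilon .
$$

*Proof.* Store $N$ labeled examples $(x_i,y_i)$ and independent uniform signs $s_i$. To classify $x$, choose a uniform position $I$, replace $x_I$ by $x$, and set $s_I=-1$. Compute $\mathcal V$ and a maximizer $\hat f\in\mathcal F$ of $\langle(1+s)y,f\rangle$. This objective does not involve $y_I$. Output a random sign with mean $\hat f_I$.

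On a fresh source example, the expected correlation of the output with the label is $\mathbb E\langle(1-s)y,\hat f\rangle$, where the examples are now i.i.d. and $s$ is uniform. We have
$$
\langle(1-s)y,\hat f\rangle=\langle(1+s)y,\hat f\rangle-2\langle sy,\hat f\rangle .
$$
When Theorem 2 succeeds, the first term is at least $\langle(1+s)y,h^*_{\mathrm S}\rangle$. By (2), $\mathbb E\langle sy,\hat f\rangle\le\varepsilon+N^{-1/4}$. The expected risk is therefore at most $R_{\mathrm S}(h^*_{\mathrm S},f_{\mathrm S})+2\varepsilon$.

By Markov's inequality, the stored data give excess risk at most $3\varepsilon$ with probability at least $\varepsilon/4$. Repeat $O(\varepsilon^{-1}\log N)$ times, estimate each risk within $\varepsilon/2$ on fresh data, and keep the best classifier. ∎

**Theorem 5.** *Let $\lambda=\inf_{h\in\mathcal H}\bigl(R_{\mathrm S}(h,f_{\mathrm S})+R_{\mathrm T}(h,f_{\mathrm T})\bigr)$. With probability at least $1-2N^{-1/4}$, the output of Algorithm 1 satisfies*
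$$
R_{\mathrm T}(g,f_{\mathrm T})\le R_{\mathrm S}(h^*_{\mathrm S},f_{\mathrm S})+\lambda+\bar\varsigma_g+5\varepsilon,\qquad \bar\varsigma_g\le\mathrm{TV}+3\varepsilon .
$$

*Proof.* For $h\in\mathcal H$, the triangle inequality gives
$$
R_{\mathrm T}(g,f_{\mathrm T})\le R_{\mathrm S}(g,h)+\varsigma_g+R_{\mathrm T}(h,f_{\mathrm T})\le R_{\mathrm S}(g,f_{\mathrm S})+R_{\mathrm S}(h,f_{\mathrm S})+R_{\mathrm T}(h,f_{\mathrm T})+\varsigma_g .
$$
Take the infimum over $h$ and apply Theorems 3 and 4. ∎

Accepting exactly when $\bar\varsigma_g\le3\varepsilon$ gives a distribution-free TDS learner. With high probability, it accepts if $P_{\mathrm S}=P_{\mathrm T}$, and when $\lambda=0$ an accepted classifier has target error at most $8\varepsilon$.

Klivans et al. (2026, Theorem 7) convert any such learner into a PQ learner, which abstains on individual points. Its target error and source rejection rate are $O(\varepsilon)$, and the overhead is polynomial in the sample size. Thus $\mathcal H$ is also PQ learnable in time $\exp(O(d^{1-c}))$.

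## 7 Comparison with Existing Discrepancy Measures

### 7.1 Computational Complexity

Table 1 compares methods on $\{0,1\}^d$, for fixed $r$, $a$ and $\varepsilon$.

| Method | Source distribution | Bounds S-disc from above | Time |
|---|---|---|---|
| Convex surrogate | arbitrary | no | polynomial |
| Sandwiching polynomials | structured, e.g. uniform | yes | polynomial |
| Uniform approximation | arbitrary | yes | $\exp(\tilde O(1/\gamma))$ |
| Empirical total variation | arbitrary | yes | $2^{\Theta(d)}$ |
| C-disc | arbitrary | yes | $\exp(O(d^{1-c}))$ |

*Table 1. The normalized margin $\gamma$ can be any inverse polynomial in $d$. Our exponent $c$ does not depend on which one.*

Algorithm 1 also bounds the two classical measures. Taking $g\equiv1$ gives $d_{\mathcal H}$ of Ben-David et al. (2007). A product of two hypotheses is a polynomial classifier of degree $2r$ with polynomial weights. Taking $g\equiv1$ for that larger class therefore bounds the discrepancy of Mansour, Mohri, and Rostamizadeh (2009).

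### 7.2 Limitations

C-disc is an upper bound and may exceed S-disc when the total variation distance is large. The degree and accuracy are fixed, and the weights must be polynomially bounded. The constant $c$ is small, and a compactness argument leaves it without an explicit value. The algorithm is not practical, and we report no experiments.

## 8 Conclusion

For polynomial classifiers of any fixed degree and polynomial weight, the discrepancy term in the target error bound can be certified in subexponential time, with no assumption on either distribution. The same holds for agnostic learning. It remains open whether arbitrary weights can be handled at all degrees, and whether the exponent can be made independent of the accuracy.

## Appendix: Proof of Theorem 2

### A.1 Conventions

**Constants.** Put $K=d^{c_0}$. The exponents in $K^{O(1)}$ and $K^{-O(1)}$ depend **only on $r$ and $\varepsilon$**. We choose $c_0=c_0(r,\varepsilon)$ last, so small that all these powers lie between $d^{-1/10}$ and $d^{1/10}$. All other implied constants may also depend on $a$ and $c_0$. By padding the points with zeros, we may assume that $K$ is sufficiently large in terms of these constants.

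A polynomial is *moderate* if its coefficient vector has norm $d^{O(1)}$. The integer $Q=Q(r,\varepsilon)\ge2r$ is given by Proposition 14, whose proof does not use the earlier lemmas.

**Cells and advice.** A *cell* is a set $J\subseteq\{1,\dots,N\}$. We write $\mathbb E_J$ for the average over its points and $\|\cdot\|_J$ for the corresponding $L^2$ norm.

We describe a procedure that knows the points but not $p$. It starts with the whole sample. It may split the current cell and continue separately in each part, or it may read bits from an *advisor* who knows $p$. The advisor may also abandon cells. Objects computed by the procedure are *public*.

The *cost* of a point is the number of bits read along its path plus $\log_2(N/|J|)$, where $J$ is its last cell. A split thus adds its entropy to the average cost within the cell. Section A.7 removes the advisor by enumeration.

Suppose that $\mathbb E_J\varphi\le b$ for some $\varphi\ge0$. At any later moment, the subcells on which the average of $\varphi$ exceeds $Kb$ hold at most a $1/K$ fraction of $J$. We call abandoning them *carrying the bound forward*. The factor $K$ is paid once, however many splits have occurred in between. We do this whenever an earlier bound is needed on a smaller cell.

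**Tensors.** The indices of a tensor are its *slots*, and $\|T\|$ is its Frobenius norm. A *flattening* views $T$ as a matrix by dividing its slots into two nonempty sets. For symmetric $\kappa$, the tensor $\kappa*_\alpha T$ is obtained by contracting the slots $\alpha$ of $T$ with as many slots of $\kappa$. For vector-valued polynomials, we operate on each component and add squared norms.

**Charts.** A *chart* on $J$ is a public vector $F(x)\in\mathbb R^m$ of polynomials such that both $m$ and $\mathbb E_J|F|^2$ are at most $dK^{O(1)}$. The *jet norm* of a polynomial $u(z)$ on $\mathbb R^m$ is
$$
\Bigl(\sum_{k\ge0}\mathbb E_J\|\nabla^ku(F(x))\|^2\Bigr)^{1/2}.
$$
The degree of $u$ always means its degree in $z$.

### A.2 Bounding cumulants by splitting cells

**Lemma 6.** *Let $\nu>0$ and let $G$ be a standard Gaussian vector. In time $\operatorname{poly}(N)$ and with failure probability at most $N^{-3}$, one can split $J$ with entropy at most $8\,\mathbb E_J|F|^2/\nu$ nats so that the following holds. On each part, $Y=F(x)+\sqrt\nu\,G$ satisfies*
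$$
\operatorname{Var}\varphi(Y)\le100\,\nu\,\mathbb E|\nabla\varphi(Y)|^2
$$
*for all polynomials $\varphi$.*

*Proof.* Let $i$ be uniform in $J$, let $Y=F(x_i)+\sqrt\nu G$, and draw $i'$ from the conditional law of $i$ given $Y$. The transition matrix $M$ of $i\to i'$ is symmetric and positive semidefinite. Its second eigenvalue $\lambda_2$ satisfies
$$
\operatorname{Var}\mathbb E[\varphi(Y)\mid i]\le\lambda_2\operatorname{Var}\varphi(Y).
$$
The entries of $M$ are means of $[0,1]$-valued variables that we can sample. We can therefore compute a symmetric stochastic matrix $\hat M$ with $\|\hat M-M\|_{\rm op}\le0.01$.

If $J$ is a singleton or the spectral gap of $\hat M$ is at least $0.02$, stop. We may then take $\lambda_2\le0.99$. The law of total variance and the Gaussian Poincaré inequality give the claim.

Otherwise use Cheeger's inequality (Sinclair and Jerrum 1989): for spectral gap $\gamma$, a sweep cut of the second eigenvector has conductance at most $\sqrt{2\gamma}$. We obtain $U\subset J$ of mass $\pi\le1/2$ with $\Pr[i'\notin U\mid i\in U]\le0.21$. Write $\mathrm I$ for mutual information and $\mathrm h$ for binary entropy. Data processing gives
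$$
\mathrm I(\mathbf 1_U(i);Y)\ge\pi\,\mathrm{KL}(\tfrac34\,\|\,\pi)\ge\tfrac{\pi}{16}\ln\tfrac e\pi\ge\tfrac1{16}\mathrm h(\pi).
$$
The middle step uses $\mathrm{KL}(\frac34\|\pi)\ge\max\{\frac18,\ \frac34\ln\frac1\pi-0.57\}$.

Split along $U$ and recurse. By the chain rule, the entropy of the final partition is at most $16\,\mathrm I(i;Y)\le8\,\mathbb E_J|F|^2/\nu$. ∎

To *stabilize* a chart is to apply Lemma 6 with $\nu=K\max(1,\mathbb E_J|F|^2/d)=K^{O(1)}$. This costs $O(d/K)$.

Let $X$ be a random vector with cumulant generating function $\Lambda$, cumulant tensors $\kappa_q$ and covariance $\Sigma=\kappa_2$. For a tensor $T$ of order $k$, its *Appell polynomial* is
$$
[T](z)=\bigl\langle T,\nabla_\theta^k e^{\theta\cdot z-\Lambda(\theta)}\big|_{\theta=0}\bigr\rangle .
$$
The generating function gives three facts.

**(A1)** $[T]$ equals $\langle T,z^{\otimes k}\rangle$ plus multiples of monomials obtained by deleting factors. It has mean zero at $X$ if $k\ge1$. For symmetric $T$, $\partial_v[T]=k[T(v,\cdot)]$. Hence every polynomial has an expansion $u=\sum_k[T_k]$ with *Appell coefficients* $T_k=\mathbb E\nabla^ku(X)/k!$.

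**(A2)** $[T][T']=\sum_\pi[T*_\pi T']$. Here $\pi$ ranges over families of disjoint blocks of slots, each block meeting both $T$ and $T'$. The tensor $T*_\pi T'$ is obtained by contracting each block $\beta$ with $\kappa_{|\beta|}$. The expectation is the sum over the families that cover all slots.

**(A3)** If $X'$ is $X$ plus an independent Gaussian, then cumulants of order at least three are unchanged, and $\mathbb E\bigl([T]_{X'}(X')\mid X\bigr)=[T]_X(X)$.

Call $X$ *tame* if every flattening of $\kappa_2,\dots,\kappa_Q$ has operator norm $K^{O(1)}$. By (A2), tameness gives $\mathbb E[T]^2\le K^{O(1)}\|T\|^2$ for tensors of order at most $r$. So on a tame chart, the jet norm of a polynomial of degree at most $r$ is within a factor $K^{O(1)}$ of the norm of its Appell coefficients.

**Lemma 7.** *After stabilization, $F(x)$ is tame on every part.*

*Proof.* By (A1), each application of the Poincaré inequality lowers the order of an Appell polynomial of $Y$ by one. Hence $\mathbb E[T]_Y^2\le K^{O(1)}\|T\|^2$ for orders up to $Q$. By (A3) and Jensen's inequality, the same holds for $X=F(x)$.

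By (A2), $\mathbb E[T][T']$ equals $\kappa_{k+l}(T,T')$ plus terms with at least two blocks. Each of those terms is a tensor product of flattenings of lower cumulants, evaluated at $(T,T')$. Induction on $k+l$ finishes the proof. ∎

### A.3 Separating the generic part of a polynomial

Let $X\in\mathbb R^m$ be tame, with $m\le dK^{O(1)}$. A tensor $W$ is *$\theta$-generic* if, for all $3\le q\le Q$:

- **(G1)** $\|\kappa_q*_\alpha W\|\le\theta$ whenever $2\le|\alpha|<q$;
- **(G2)** $\|\kappa_q(\xi,\cdot)*_\alpha W\|\le\theta$ whenever $|\alpha|=1$ and $\xi$ is a unit vector.

A self-adjoint operator $U$ on a set $B$ of slots is *local* if, for every nonempty $\beta\subseteq B$, the partial trace of $U^2$ over $B\setminus\beta$ has operator norm $K^{O(1)}$. Equivalently, $U(\psi\otimes I)$ has Frobenius norm $K^{O(1)}$ for every unit tensor $\psi$ on $\beta$.

The spectral projector of a local operator onto the eigenvalues of modulus at least $K^{-O(1)}$ is local, since it is dominated by $K^{O(1)}U^2$. A local projector has rank at most $mK^{O(1)}$, as one sees by taking $|\beta|=1$.

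**The penalty operator.** Suppose that the coordinates of $X$ fall into at most $r$ mutually uncorrelated *classes*. A single class is allowed. Let $s=K^{O(1)}$ be a parameter. Decompose $\mathbb R^m$ orthogonally into $n=K^{O(1)}$ *bands*. Each band lies in one class and is spanned by eigenvectors of $\Sigma$ whose eigenvalues lie in an interval of length $1/s$.

For a set $\alpha$ of at least two slots, view $\kappa_q$ as a map from these slots to its other $q-|\alpha|$ slots. Put
$$
\Omega_\alpha=n^{|\alpha|}\sum_{|\alpha|<q\le Q}\ \sum_{P}P\kappa_q^*\kappa_qP ,
$$
where $P$ ranges over tensor products of band projectors. By Cauchy–Schwarz, $\Omega_\alpha\succeq\kappa_q^*\kappa_q$.

The operator $\Omega_\alpha$ is local. Indeed, each partial trace of $\kappa_q^*\kappa_q$ onto a nonempty set of slots is the Gram matrix of a flattening of $\kappa_q$. The map $Z\mapsto\sum_PPZP$ is compatible with partial traces and does not increase operator norms. Finally, $\Omega_\alpha^2\preceq K^{O(1)}\Omega_\alpha$.

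Call a subspace $V\subseteq\mathbb R^m$ *adapted* if it is a sum of subspaces of bands. On tensors of order $k\le r$, define
$$
H_V=\sum_{|\alpha|\ge2}\Omega_\alpha+\sum_{l=1}^k\Pi_{V,l},
$$
where $\Pi_{V,l}$ projects slot $l$ onto $V$. For adapted $V$, this operator commutes with slot permutations and with the band projectors in each slot.

**Lemma 8.** *Let $u=\sum_{l\le k}[T_l]$, where $1\le k\le r$, have Appell coefficients of norm $K^{O(1)}$. Let $\theta=K^{-O(1)}$, and let $s$ be a sufficiently large power of $K$. For any adapted $V$, let $W$ be $e^{-sH_V}T_k$ or $(I+sH_V)^{-1}T_k$. Then $W$ satisfies (G1), and*
$$
\mathbb E[W]^2+\mathbb E(u-[W])^2\le\mathbb Eu^2+\theta,\qquad \langle W,\Sigma^{\otimes k}W\rangle\le\mathbb Eu^2+\theta .
$$

*Proof.* Write $W=ET_k$. In both cases $0\preceq E\preceq I$ and $\langle W,H_VW\rangle\le\|T_k\|^2/s$. This gives (G1) with bound $\|T_k\|/\sqrt s$.

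Expand $\mathbb E[W][T_l]$ by (A2). Since $l\le k$, every family other than a perfect matching has a block containing at least two slots of $W$. Such a term is at most $K^{O(1)}/\sqrt s$, with an exponent independent of $s$. Up to errors of this size,
$$
\mathbb E[W]^2=k!\langle W,\Sigma^{\otimes k}W\rangle,\qquad \mathbb E\,[W](u-[W])=k!\langle ET_k,\Sigma^{\otimes k}(I-E)T_k\rangle .
$$
Round $\Sigma$ to a nonnegative constant on each band. This changes the last expression by at most $K^{O(1)}/s$. After rounding, $\Sigma^{\otimes k}$ commutes with $E$, so the expression is nonnegative. Both inequalities follow. ∎

The next lemma shows that the part removed by the heat flow is built from few local tensors. It is essential that the multipliers $D_B$ have norm $O(1)$, however small $\theta$ is.

**Lemma 9.** *For $\theta=K^{-O(1)}$, there are public local projectors $\Pi_B$ on the slot sets $B$ with $|B|\ge2$, and operators $D_B,D_0$, such that*
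$$
I-e^{-sH_0}=\sum_B\Pi_BD_B+D_0,\qquad\|D_B\|_{\rm op}=O(1),\qquad\|D_0\|_{\rm op}\le\theta .
$$
*All these operators preserve the class of each slot.*

*Proof.* Put $H^B=\sum_{\alpha\subseteq B}\Omega_\alpha$. Define operators $U_B(t)$ recursively by
$$
e^{-tH^B}=\sum_{\pi}\ \bigotimes_{B'\in\pi}U_{B'}(t),\tag{3}
$$
where $\pi$ ranges over partitions of $B$. By induction, each $U_B(t)$ is self-adjoint, preserves classes, and has operator norm $O(1)$. For singletons it is the identity. For $|B|\ge2$ we claim that
$$
U_B(t)=-\int_0^te^{-(t-t')H^B}\sum_{\alpha,\pi}\Omega_\alpha\bigotimes_{B'\in\pi}U_{B'}(t')\,dt'.\tag{4}
$$
The sum is over $\alpha\subseteq B$ and over partitions $\pi$ of $B$ that have at least two blocks, all of which meet $\alpha$.

To check this, define $U_B$ by (4) instead, and differentiate the right side of (3). Every pair consisting of a set $\alpha$ and a partition appears exactly once: it comes from the factor indexed by the union of the blocks meeting $\alpha$. The right side of (3) therefore solves $Z'=-H^BZ$ with $Z(0)=I$, as required.

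We next show by induction on $|B|$ that $U_B(t)$ is local, uniformly for $t\le s$. Fix a unit tensor $\psi$ on $\beta\ne\emptyset$ and a term $(\alpha,\pi)$ of (4). Let $B_1$ be the union of the blocks that meet $\beta$, and put
$$
Z=\Bigl(\bigotimes_{B'\in\pi,\ B'\subseteq B_1}U_{B'}\Bigr)(\psi\otimes I).
$$
Its squared Frobenius norm is the quadratic form at $\psi$ of a tensor product of partial traces of the $U_{B'}^2$. So $\|Z\|\le K^{O(1)}$.

The squared Frobenius norm of the term $(\alpha,\pi)$ applied to $\psi\otimes I$ is
$$
\operatorname{Tr}\Bigl[\Omega_\alpha^2\Bigl(ZZ^*\otimes\bigotimes_{B'\in\pi,\ B'\not\subseteq B_1}U_{B'}^2\Bigr)\Bigr].
$$
Each remaining block $B'$ meets $\alpha$. Tracing out $B'\setminus\alpha$ therefore replaces $U_{B'}^2$ by an operator at most $K^{O(1)}I$. Since $\alpha$ also meets $B_1$, tracing out $\alpha\setminus B_1$ then replaces $\Omega_\alpha^2$ by an operator at most $K^{O(1)}I$. The trace is thus at most $K^{O(1)}\|Z\|^2$. The exponential in (4) is a contraction and $s=K^{O(1)}$, so $U_B(t)$ is local.

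Let $\Pi_B$ project onto the eigenvalues of $U_B(s)$ of modulus at least $\theta/K$. Apply (3) to all $k$ slots. The partition into singletons contributes $I$. In every other partition, choose one block $B$ with $|B|\ge2$ and replace $U_B$ by $\Pi_BU_B$. The total error has operator norm $O(\theta/K)\le\theta$. ∎

A local projector lets us lower the degree by adding few features.

**Lemma 10.** *Let $F$ be a tame chart, and let $\Pi$ be a public local projector on $b\ge2$ slots, with orthonormal basis $(v_i)$ of its range. Then $F'=(F,([v_i](F))_i)$ is a chart. If $T=\sum_iv_i\otimes T_i$ has order $k\le r$, then $[T](F)=u'(F')$, where*
$$
u'(z,\phi)=[T](z)+\sum_i\bigl(\phi_i-[v_i](z)\bigr)[T_i](z)
$$
*has degree at most $k-1$ and jet norm at most $K^{O(1)}\|T\|$.*

*Proof.* There are $dK^{O(1)}$ new features, each with second moment $K^{O(1)}$. In $u'$ the terms of degree $k$ cancel, and the terms containing $\phi$ have degree at most $k-b+1$.

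Evaluate the derivatives of $u'$ at $\phi_i=[v_i](z)$. Tameness bounds the derivatives of $[T]$ and all derivatives involving $\phi$. The remaining terms have the form
$$
\sum_i\nabla^e[v_i]\otimes\nabla^{e'}[T_i],\qquad e\ge1 .
$$
Expand them by (A1) and (A2). Each coefficient is formed in two steps.

First, a product of cumulant flattenings maps some slots of $T_i$ to a set $\beta$ of slots of $v_i$. This map has operator norm $K^{O(1)}$.

Second, we contract with $(v_i)_i$ over the index $i$ and the slots $\beta$. The Gram matrix of this map is the partial trace of $\Pi$ over $\beta$. Since $e\ge1$, the set $\beta$ is a proper subset of the slots of $v_i$, so locality bounds this map by $K^{O(1)}$ as well.

Every coefficient therefore has norm at most $K^{O(1)}\|T\|$, and tameness finishes the proof. ∎

### A.4 Representing a polynomial at its own scale

A chart is *weighted* if each feature has a positive integer weight that is at least its degree in $x$. The weight of a monomial in $z$, or of a tensor entry, is the sum of the weights involved.

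Suppose that all monomials of $u$ have weight at most $j$. Its *top part* consists of the monomials of weight exactly $j$. We write $|u|_j$ for the norm of the symmetric coefficient tensors of the top part. By (A1), these are the weight-$j$ entries of the Appell coefficients. In particular, $|u|_j$ is at most the jet norm.

Let $\mathcal P_j$ be the space of polynomials in $x$ of degree at most $j$. In this section, $\equiv$ means equality modulo $\mathcal P_{j-1}$. Thus $u(F)$ is determined up to $\equiv$ by the top part of $u$.

**Proposition 11.** *Let $j\le r$, and let $p$ be a moderate vector-valued polynomial of degree at most $j$ with $\|p\|_J\le1$. At cost $O(d/K)$, and abandoning an $O(1/K)$ fraction of $J$, the procedure reaches cells on which $p=u(F)$. Here $F$ is a weighted chart of moderate features with weights at most $j$, and $u$ has weight at most $j$ and jet norm $K^{O(1)}$.*

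The point is that the exponents in $K^{O(1)}$ do not depend on the size of the coefficients of $p$.

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$ we maintain the following data:

- a weighted chart $F$ of moderate features, all of weight less than $j$;
- a public space $\mathcal L$ with $\mathcal P_{j-1}\subseteq\mathcal L\subseteq\mathcal P_j$ and $\dim(\mathcal L/\mathcal P_{j-1})\le dK^{O(1)}$;
- a polynomial $u$, equal to its top part, with $|u|_j\le t$, such that every component of $p-u(F)$ lies in $\mathcal L$.

For $j=1$, take $u=0$, $t=1$ and $\mathcal L=\mathcal P_1$. For $j\ge2$, start with $F=x$, $\mathcal L=\mathcal P_{j-1}$ and a public bound $t=d^{O(1)}$.

Let $\delta=K^{-C_1}$, where $C_1=C_1(r,\varepsilon,j)$ is chosen below. While $t\ge1/\delta$, Steps 1–4 replace $t$ by $t/K$.

**Step 1: isolating a small polynomial.** On the current cell, give $\mathcal P_j$ the Hilbert norm
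$$
\|q\|_*^2=\|q\|_J^2+\sigma^2\|\mathrm{coef}(q)\|^2 .
$$
Choose $\sigma=d^{-O(1)}$ so that $\|p\|_*^2\le K+1$. Let $\|\cdot\|_\circ$ be the quotient norm modulo $\mathcal P_{j-1}$.

For $\ell\in\mathcal L/\mathcal P_{j-1}$, let $\Theta\ell$ minimize
$$
\|\ell+w(F)\|_\circ^2+t^{-2}|w|_j^2
$$
over polynomials $w$ equal to their top part. The map $\Theta$ is linear and public.

For $\ell=p-u(F)$, the choice $w=u$ has value at most $K+2$. Hence $u'=u-\Theta\ell$ satisfies $|u'|_j\le Kt$ and $\|u'(F)\|_\circ\le K$. Choose $p'\equiv u'(F)$ with $\|p'\|_*\le K$. This polynomial is moderate.

Replace $\mathcal L/\mathcal P_{j-1}$ by its image under $\ell\mapsto\ell+(\Theta\ell)(F)$. The dimension does not increase, and now $p-p'$ has components in $\mathcal L$.

**Step 2: representing the lower terms.** Stabilize $F$. Replace each homogeneous part of $u'$ by its Appell polynomial. The result $\hat u$ has the same top part and has jet norm $tK^{O(1)}$.

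The polynomial $p'-\hat u(F)$ is moderate, has degree less than $j$, and has $L^2$ norm $tK^{O(1)}$. Rescale it, apply the induction hypothesis, and append the resulting features to $F$. We obtain $p'=t\,u_j(F)$, where
$$
|u_j|_j\le K,\qquad\|u_j(F)\|_J\le K^2\delta,
$$
and $u_j$ has weight at most $j$ and jet norm $K^{O(1)}$.

**Step 3: lowering the degree with temporary features.** Put $F^{(j)}=F$. For $k=j,\dots,2$, we pass from $(F^{(k)},u_k)$ to $(F^{(k-1)},u_{k-1})$. We maintain that $u_k$ has degree at most $k$, weight at most $j$ and jet norm $K^{O(1)}$, and that
$$
|u_k|_j=O(K),\qquad\|u_k(F^{(k)})\|_J\le K^{2+j-k}\delta.\tag{5}
$$
Within this step, the unspecified exponents may depend on $C_1$. Those in (5) do not.

Stabilize $F^{(k)}$. Add to it independent Gaussian noise $\zeta G$, and keep the Appell coefficients of $u_k$ unchanged. By (A2), this changes the second moment by at most $\zeta^2K^{O(1)}$. Choose $\zeta=K^{-O(1)}$ so that the change is at most $\delta^2$.

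Next, subtract from each noisy feature its linear regression on the noisy features of smaller weight. This is a block triangular map $M$ with identity diagonal blocks. Both $M$ and $M^{-1}$ have norm $K^{O(1)}$, because the noisy covariance is at least $\zeta^2I$. Replace the chart by $MF^{(k)}$. This preserves tameness and top parts, and noisy features of different weights are now uncorrelated.

Write $u_k=\sum_{l\le k}[T_l]$ in the new coordinates. Apply Lemmas 8 and 9 to the noisy vector, with the weights as classes and with $V=0$. We get
$$
T_k=W_k+\sum_B\Pi_BD_BT_k+D_0T_k,\qquad W_k=e^{-sH_0}T_k .
$$
Take $\theta\le\delta^2$ so small that both $D_0T_k$ and its Appell polynomial have norm at most $\delta$.

Return to the noiseless chart and *set aside* $[W_k+D_0T_k]$. Apply Lemma 10 to each $[\Pi_BD_BT_k]$. Choose each basis tensor $v_i$ to have a single weight, give the new feature that weight, and omit those of weight above $j$. This defines $F^{(k-1)}$ and $u_{k-1}$ with
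$$
u_k(F^{(k)})=u_{k-1}(F^{(k-1)})+[W_k+D_0T_k](F^{(k)}).
$$

The first bound in (5) persists because the $D_B$ preserve weights and have norm $O(1)$. The second persists by Lemma 8, transferred to the noiseless chart by (A3) and Jensen's inequality.

Let $W_k^{\rm top}$ be the weight-$j$ part of $W_k$, and let $\Sigma$ be the noisy covariance. Since $\Sigma$ preserves weights, Lemma 8 also gives
$$
\|W_k^{\rm top}\|=O(K),\qquad\langle W_k^{\rm top},\Sigma^{\otimes k}W_k^{\rm top}\rangle\le(K^{j+2}\delta)^2.\tag{6}
$$

At the end $u_1$ is affine. Add all temporary features of weight $j$ to $\mathcal L$. This adds $dK^{O(1)}$ dimensions, and puts the components of $u_1(F^{(1)})$ in $\mathcal L$.

We record how temporary features can be eliminated. Modulo polynomials of degree below its weight, each new feature equals $\langle v_i,(F^{(k)})^{\otimes b}\rangle$. The $v_i$ form $O(1)$ orthonormal systems. Substituting these expressions therefore rewrites any top part in terms of $F$, up to $\equiv$, and multiplies its norm by $O(1)$.

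**Step 4: rewriting the terms set aside.** The terms $D_0T_k$ contribute top norm $O(\delta)$. For $W_k^{\rm top}$, put $\tau=\delta^{1/(2j)}$, and let $\Pi$ project onto the eigenvalues of $\Sigma$ that are at most $\tau^2$. By (6),
$$
\|(I-\Pi)^{\otimes k}W_k^{\rm top}\|\le K^{j+2}\delta\,\tau^{-j}=K^{j+2}\sqrt\delta .
$$
The rest of $W_k^{\rm top}$ is a sum of $O(1)$ tensors $W'$ of norm $O(K)$. Each has a distinguished slot that lies in the range of $\Pi$ and has a single weight $i$. Since $k\ge2$, we have $i<j$.

Contract that slot with the centered features:
$$
\Psi(x)=W'\bigl(F^{(k)}(x)-\mathbb EF^{(k)},\ \cdot\ \bigr).
$$
The mean is taken on the cell where $W_k$ was defined. Then $\Psi$ is a moderate tensor-valued polynomial of degree at most $i$. Its $L^2$ norm on that cell is $O(K\tau)$, because the noiseless covariance is at most $\Sigma$. Moreover,
$$
\langle W',(F^{(k)})^{\otimes k}\rangle\equiv\langle\Psi,(F^{(k)})^{\otimes(k-1)}\rangle .
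$$

Carry the bound on $\Psi$ forward, rescale, and apply the induction hypothesis at degree $i$. Append the resulting features to $F$. They represent $\Psi$ with weight-$i$ part of norm $\tau K^{O(1)}$, with an exponent independent of $C_1$. The other $k-1$ factors have total weight $j-i$, so the lower-weight terms of this representation vanish modulo $\mathcal P_{j-1}$.

Now eliminate and discard the temporary features. The terms set aside are $\equiv w(F)$, where $|w|_j\le\tau K^{C_2}$ and $C_2$ does not depend on $C_1$. Choose $C_1=2j(C_2+1)$. Then $u=tw$ satisfies the invariant with $t/K$ in place of $t$.

**Accounting.** There are $O(1)$ repetitions. Each makes $O(1)$ stabilizations and recursive calls, and carries $O(1)$ bounds forward. This gives the stated cost and abandoned fraction, and keeps all polynomials moderate.

The exponents in $K^{O(1)}$ do not accumulate from one repetition to the next. Indeed, $F$ is always the union of $x$ and $O(1)$ charts supplied by the induction hypothesis, and $\dim\mathcal L$ grows only additively.

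**Conclusion.** Once $t<1/\delta$, stabilize $F$ and replace $u$ by its Appell version $\hat u$, which has jet norm $K^{O(1)}$. The moderate polynomial $p-\hat u(F)$ has components in $\mathcal L$. For a small enough $\sigma=d^{-O(1)}$, its $\|\cdot\|_*$ norm is $K^{O(1)}$.

Take a $\|\cdot\|_*$-orthonormal basis of the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal L$, and append it to $F$ with weight $j$. These features are moderate and have second moments at most one. Now $p-\hat u(F)$ is a combination of them with coefficient norm $K^{O(1)}$, plus a moderate polynomial of degree less than $j$ with $L^2$ norm $K^{O(1)}$. One more use of the induction hypothesis finishes the proof. ∎

### A.5 Making the representation generic

Weights play no further role, so we use a single class.

**Lemma 12.** *Let $F$ be a tame chart, let $T$ be a symmetric tensor of order at most $r$ and norm $K^{O(1)}$, and let $\theta=K^{-O(1)}$. If $s$ is a sufficiently large power of $K$, the advisor can specify with $O(d/K)$ bits an adapted $V$ of dimension $K^{O(1)}$ such that $W=(I+sH_V)^{-1}T$ satisfies (G2).*

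*Proof.* Start with $V=0$. Suppose that (G2) fails for some $q$ and $\xi$. View $Z(\xi)=\kappa_q(\xi,\cdot)$ as an $m\times m^{q-2}$ matrix. By tameness, its Frobenius norm is $K^{O(1)}$.

Round the coordinates of $\xi$ independently and without bias to adjacent multiples of $d^{-1/4}$. The result $\tilde\xi$ has $\mathbb E\|\tilde\xi\|_1\le\sqrt m$.

The matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) states that independent centered $n_1\times n_2$ matrices $Z_i$ of operator norm at most $b$ satisfy
$$
\mathbb E\Bigl\|\sum_iZ_i\Bigr\|_{\rm op}\le\sqrt{2v\ln(n_1+n_2)}+\tfrac b3\ln(n_1+n_2),
$$
where $v=\max\{\|\sum_i\mathbb EZ_iZ_i^*\|_{\rm op},\|\sum_i\mathbb EZ_i^*Z_i\|_{\rm op}\}$. For $Z_i=(\tilde\xi_i-\xi_i)Z(e_i)$, tameness bounds both $b$ and $\sqrt v$ by $d^{-1/4}K^{O(1)}$. Hence some outcome satisfies
$$
\|\tilde\xi\|_1\le3\sqrt m,\qquad\|Z(\tilde\xi)-Z(\xi)\|_{\rm op}\le\theta/K^{C_3},
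$$
where $C_3$ is chosen so that $K^{C_3}\ge8\|T\|$. The advisor sends $q$ and $\tilde\xi$, using $O(d^{3/4}K^{O(1)}\log d)$ bits.

Let $U$ be the span of the left singular vectors of $Z(\tilde\xi)$ with singular value above $2\theta/K^{C_3}$. By Weyl's inequality, $\dim U\le K^{O(1)}$. Also $\|(I-\Pi_U)Z(\xi)\|_{\rm op}\le3\theta/K^{C_3}$. Since (G2) fails and $\|W\|\le\|T\|$, it follows that $\|\Pi_{U,1}W\|\ge\theta'$, where $\theta'=K^{-O(1)}$ does not depend on $s$.

Let $V'$ be the sum of $V$ and the projections of $U$ onto all bands. Consider the potential
$$
\Phi(V)=\min_{W'}\bigl(\|T-W'\|^2+s\langle W',H_VW'\rangle\bigr)\le\|T\|^2 ,
$$
whose minimizer is $W$. We have $\|\Pi_{V,1}W\|^2\le\|T\|^2/s\le\theta'^2/2$ for large $s$. So the projector $\Pi'$ onto $V'\cap V^\perp$ in the first slot satisfies $\|\Pi'W\|^2\ge\theta'^2/2$. Therefore
$$
\Phi(V')-\Phi(V)\ge\min_D\bigl(\|D\|^2+\|\Pi'(W+D)\|^2\bigr)\ge\theta'^2/4 .
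$$
Replace $V$ by $V'$ and repeat. The process stops after $K^{O(1)}$ messages, of total length $O(d/K)$. ∎

**Proposition 13.** *Fix $\eta=\eta(r,\varepsilon)>0$. Let $p$ be a moderate scalar polynomial of degree at most $r$ with $\|p\|_J\le1$. At cost $O(d/K)$, and abandoning an $O(1/K)$ fraction of $J$, the procedure reaches cells on which*
$$
p=\mathrm{const}+\sum_{k=1}^r[W_k](F)+\mathrm{err}.
$$
*Here $F$ is a chart of polynomials of degree $O(1)$, and $W_k$ is symmetric of order $k$. For some $B\ge Q$, all flattenings of $\kappa_2,\dots,\kappa_Q$ have operator norm at most $B$, and each $W_k$ is $B^{-Q}$-generic with $\|W_k\|\le B$. With $\mathrm{err}=0$ on abandoned cells, $\|\mathrm{err}\|_J\le\eta$.*

*Proof.* Apply Proposition 11. On every current cell we maintain polynomials $u_0,\dots,u_r$ of jet norm $K^{O(1)}$, with $\deg u_k\le k$. Their sum at $F$ equals $p$ up to an error whose $L^2$ norm over the surviving part of $J$ is $o(1)$ as $d\to\infty$. Initially only $u_r$ is nonzero.

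Let $\mathcal E_k$ be the mean of $u_k(F)^2$ over all of $J$, counting abandoned points as zero. Splitting does not change $\mathcal E_k$, and abandoning does not increase it. Initially $\mathcal E_r\le1$.

A *pass* begins by stabilizing every chart. Let $B=K^{O(1)}$ bound the flattenings and all Appell coefficients, and put $\theta=B^{-Q}$. On each cell and for each $k\ge1$, let $T_k$ be the order-$k$ coefficient of $u_k$. Lemmas 8 and 12 give a $\theta$-generic tensor $W_k=(I+sH_V)^{-1}T_k$.

If every $u_k-[W_k]$ has $L^2$ norm at most $\eta/(2r)$ over $J$, we stop, and the conclusion holds. Otherwise the advisor names a $k$ for which this fails. On all cells we replace $u_k$ by $[W_k]$ and add $u_k-[W_k]$ to $u_{k-1}$.

For this we must rewrite $[T_k-W_k]$ with degree at most $k-1$. We have
$$
T_k-W_k=\sum_\alpha\Omega_\alpha(sW_k)+\sum_l\Pi_{V,l}(sW_k).
$$

In the first sum, discard the eigenvalues of $\Omega_\alpha$ below a sufficiently small $K^{-O(1)}$. This causes $L^2$ error at most $1/K$. Lemma 10 applies to what remains.

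For the second sum, split off and abandon the points with $|F(x)|>d^2$. Split the other points according to $\Pi_VF(x)$, rounded to a sufficiently fine grid of mesh $d^{-O(1)}$. This costs $O(K^{O(1)}\log d)$. On each part, substitute the rounded value for $\Pi_Vz$ in $[\Pi_{V,l}(sW_k)]$. The degree drops, and derivatives along $V$ vanish. The values and the remaining derivatives change by at most $1/d$. Thus the jet norm stays $K^{O(1)}$.

By Lemma 8, the update lowers $\mathcal E_k$ by at least $\eta^2/(8r^2)$. It raises $\mathcal E_{k-1}$ to at most $3(\mathcal E_{k-1}+\mathcal E_k+1)$, and it raises no other $\mathcal E_l$. By downward induction on $k$, the number of updates at each level is bounded in terms of $r$ and $\eta$ alone. So is the number of passes. All exponents therefore still depend only on $r$ and $\varepsilon$. ∎

### A.6 Generic polynomials behave like Gaussian polynomials

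We use Gaussian hypercontractivity, the density of polynomials in Gaussian $L^2$, and two further results.

- **Anticoncentration** (Carbery and Wright 2001). If $h$ has degree at most $r$ and variance one under a Gaussian law, then $\Pr[|h-b|\le t]=O(rt^{1/r})$ for all real $b$ and $t>0$.
- **Central limit theorem** (Nualart and Peccati 2005; Peccati and Tudor 2005). Consider a sequence of vectors of fixed length whose coordinates lie in Wiener chaoses of fixed orders. Suppose that the covariances converge and that all nontrivial self-contractions of the coefficient tensors tend to zero. Then the vectors converge in law to a Gaussian vector.

The contraction hypothesis holds if the tensors have bounded norm and all their flattenings tend to zero in operator norm. By hypercontractivity, the moments then converge as well.

**Proposition 14.** *There is $Q=Q(r,\varepsilon)\ge2r$ with the following property. Let $X$ be finitely supported, and let $B\ge Q$ bound the operator norms of all flattenings of $\kappa_2,\dots,\kappa_Q$. For $1\le k\le r$, let $W_k$ be a symmetric, $B^{-Q}$-generic tensor of order $k$ and norm at most $B$. Suppose that $g=\sum_k[W_k](X)$ has standard deviation at least $1/200$, and that $\operatorname{Var}(Z-g)\le Q^{-2}$. Then*
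$$
\mathbb E(\operatorname{sign}Z-q(X))^2\le\varepsilon^2
$$
*for some polynomial $q$ of degree at most $Q$.*

*Proof.* Suppose not, and take a counterexample with $Q=n$ for every large $n$. Rescale so that $\operatorname{Var}g=1$. Then $\operatorname{Var}(Z-g)\to0$. We take limits along a fixed nonprincipal ultrafilter. Call a sequence *controlled* if it is $B^{O(1)}$, and *negligible* if it is $O(B^{-l})$ for every $l$.

**An algebra of generic tensors.** Let $\mathcal G$ consist of the sequences of tensors of fixed order and controlled norm for which the quantities in (G1) and (G2) are negligible, for every fixed $q$ and uniformly in $\xi$. It contains the $W_k$. It is closed under linear combinations and slot permutations. It is also closed under contracting some slots with all the slots of an arbitrary controlled tensor.

The class $\mathcal G$ is closed under tensor products. If $\alpha$ contains at least two slots of one factor, use (G1) for that factor. If $\alpha$ consists of one slot of each factor, use (G2).

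It is also closed under contractions $TMT'^{\top}$, where $T,T'\in\mathcal G$ are viewed as matrices and $M$ has controlled operator norm. To see this, let $\Pi$ project onto the right singular vectors of $T$ with singular value above $B^{-l}$. Its rank is controlled, so $\Pi M$ has controlled Frobenius norm. Hence $T\Pi MT'^\top$ is a contraction of $T\otimes T'$ with a controlled tensor, and lies in $\mathcal G$. The remainder has norm at most $B^{-l}\|M\|_{\rm op}\|T'\|$. Since $l$ is arbitrary, the claim follows.

Let $p=(T_0,\dots,T_k)$ be a tuple of symmetric tensors from $\mathcal G$. Write $p^X=\sum_l[T_l](X)$. Write $p^\Gamma$ for the same expression formed with a Gaussian vector $\Gamma$ of covariance $\Sigma$. Its $l$-th chaos component has coefficient tensor $\hat T_l=(\Sigma^{1/2})^{\otimes l}T_l$.

Multiply tuples by formula (A2) for $\Gamma$, in which only blocks of size two occur. By the closure properties, this makes the tuples an algebra. In formula (A2) for $X$, a block of size at least three contains two slots of one factor, so its term is negligible by (G1). Consequently, for any fixed polynomial $h$ and tuples $p_1,\dots,p_M$,
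$$
\mathbb Eh(p_1^X,\dots,p_M^X)=\mathbb Eh(p_1^\Gamma,\dots,p_M^\Gamma)+o(1).\tag{7}
$$

**Decomposition.** Let $\mathcal A$ be the subalgebra on which the seminorm $\|p\|=\lim\|p^\Gamma\|_2$ is finite. A tuple is *pure* if it has a single nonzero tensor $T$, of positive order. A pure tuple is *$\tau$-regular* if every flattening of $\hat T$ has limiting operator norm at most $\tau$.

*Claim.* Let $p\in\mathcal A$ have order at most $k$, and let $\rho>0$. There are orders $k_1,\dots,k_M$, and a polynomial $h$ of degree at most $k$ when variable $i$ is given degree $k_i$, with the following property. For every $\tau>0$ there are $\tau$-regular $\xi_i\in\mathcal A$ of orders $k_i$ and norms at most one such that $\|p-h(\xi)\|\le\rho$. The polynomial $h$ does not depend on $\tau$.

We prove the claim by induction on $k$. We may assume that $p$ is pure of order $k$. Let $\mathcal N$ be the span of the tuples $\operatorname{Sym}(U\otimes U')$, where $U,U'\in\mathcal A$ are pure and their orders sum to $k$. Each such tuple is the product $UU'$ minus a tuple of lower order. By induction and hypercontractivity, the claim holds for all elements of $\mathcal N$.

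Suppose that $\xi\in p+\mathcal N$ is not $\tau$-regular. The top singular vectors of the offending flattening have the form $\hat U,\hat U'$ with $U,U'\in\mathcal A$. Indeed, each of $U,U'$ can be taken to be a contraction of $\xi$ with a controlled tensor, divided by the singular value. Subtracting a multiple of $\operatorname{Sym}(U\otimes U')$ lowers $\|\xi\|^2$ by more than $\tau^2$.

So every $\xi\in p+\mathcal N$ whose squared norm is within $\tau^2$ of the infimum is $\tau$-regular. By the parallelogram law, any two elements whose squared norms are within $\rho^2/16$ of the infimum are at distance at most $\rho/2$. Fix one such element $\xi_0$. For every $\tau$, we can then write $p$, up to error $\rho/2$, as the sum of the fixed element $p-\xi_0\in\mathcal N$ and a $\tau$-regular element of bounded norm. This proves the claim.

**Passing to the limit.** Apply the claim to $(0,W_1,\dots,W_r)$ with a small $\rho$. Let $\tau\to0$, and let $n\to\infty$ sufficiently fast. By (7) and the central limit theorem, along a subsequence all moments of $\xi^X$ converge to those of a Gaussian vector $Y$. In particular, $\xi^X$ converges to $Y$ in law. Equation (7) also gives $\|g-h(\xi^X)\|_2\le2\rho$, so $\operatorname{Var}h(Y)\ge1/4$.

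Pass to a further subsequence on which $\mathbb EZ\to b\in[-\infty,\infty]$. If $b$ is infinite, a constant approximates $\operatorname{sign}Z$, which is a contradiction. Otherwise, anticoncentration and Chebyshev's inequality give
$$
\limsup\Pr\bigl[\operatorname{sign}Z\ne\operatorname{sign}(h(\xi^X)+b)\bigr]=O(r\rho^{1/(2r)}).
$$
Fix $\rho$ in advance so that this is less than $\varepsilon^2/16$.

Choose a polynomial $q_0$ within $\varepsilon/4$ of $\operatorname{sign}(h(Y)+b)$ in $L^2$. This sign function is almost surely continuous at $Y$, and the moments converge. Hence the $L^2$ error of $q_0$ at $\xi^X$ converges to its error at $Y$. Eventually $\|\operatorname{sign}Z-q_0(\xi^X)\|_2\le\varepsilon$. But $q_0(\xi^X)$ is a polynomial in $X$ of fixed degree, while $Q=n\to\infty$. This is a contradiction. ∎

### A.7 Completing the proof

Fix $p\in\mathcal P_{r,a}$ and put $\eta=1/(20000\,Q)$. The procedure works in rounds. On a current cell $J$, let $\sigma_J$ be the standard deviation of $p$.

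If $\sigma_J\le\varepsilon$, the advisor declares $J$ finished, and we use the constant $\operatorname{sign}\mathbb E_Jp$ there. By Chebyshev's inequality, the points with $|p|\ge1$ that receive the wrong sign form at most an $\varepsilon^2$ fraction of $J$.

Otherwise, apply Proposition 13 to the moderate polynomial $(p-\mathbb E_Jp)/\sigma_J$. The advisor declares a surviving subcell $J'$ finished if
$$
\sigma_{J'}\ge\sigma_J/100\qquad\text{and}\qquad\|\mathrm{err}\|_{J'}\le100\eta .
$$
On such a cell, Proposition 14 applies with $Z=p/\sigma_J$. So $\operatorname{sign}p$ is within $\varepsilon$, in $\|\cdot\|_{J'}$, of a polynomial in $x$ of degree $O(1)$. The other surviving subcells discard their charts and enter the next round.

The subcells that violate the second condition hold at most a $10^{-4}$ fraction of $J$. The mean of $\sigma_{J'}^2$ is at most $\sigma_J^2$. By Cauchy–Schwarz,
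$$
\mathbb E_J\bigl[\sigma_{J'}\,\mathbf 1\{J'\text{ enters the next round}\}\bigr]\le\sigma_J/50 .
$$
The initial standard deviation is $d^{O(1)}$. After $O(\log d)$ rounds, the cells still in play with $\sigma_J>\varepsilon$ therefore hold at most a $1/d$ fraction of the sample. The abandoned fraction is $O(K^{-1}\log d)$, and the average cost is $O(dK^{-1}\log d)$.

Let $L=\lfloor d/\sqrt K\rfloor$. By Markov's inequality, all but an $o(1)$ fraction of the points reach a finished cell at cost at most $L$.

We now remove the advisor. Explore the tree of all runs, branching on every bit that is read. Stop a branch when it would read more than $L$ bits, when its cell has fewer than $N2^{-L}$ points, or when it exceeds the bounds on rounds and chart sizes established above.

For a fixed string of $L$ bits, the cells produced are nested or disjoint. There are thus at most $2^{L+1}$ of them, and at most $2^{2L+1}$ cells overall. Let $\mathcal V$ be spanned by the monomials of degree $O(1)$ restricted to these cells. With $c=c_0/2$ and $C$ large,
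$$
\dim\mathcal V\le2^{2L+1}d^{O(1)}\le\exp(Cd^{1-c}/2).
$$
The exploration takes time $\operatorname{poly}(N)$. All its calls to Lemma 6 succeed with probability at least $1-1/N$.

On this event the argument above applies to every $p$ at once. For a given $p$, the finished cells of cost at most $L$ are disjoint, and all of them are explored. Let $f\in\mathcal V$ equal the approximant on each of these cells, and zero elsewhere. The error in Theorem 2 is then at most $4\varepsilon^2+o(1)\le5\varepsilon^2$. Running the argument with $\varepsilon/3$ in place of $\varepsilon$ completes the proof. ∎
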